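\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bS}{\mathbb S}\newcommand{\bR}{\mathbb R}\newcommand{\bT}{\mathbb T}
\newcommand{\bE}{\mathbb E}\newcommand{\bP}{\mathbb P}
\newcommand{\cA}{\mathcal A}\newcommand{\cK}{\mathcal K}\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}\newcommand{\cN}{\mathcal N}\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}\newcommand{\MISE}{\mathrm{MISE}}\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ri}{\mathcal R_{\rm ind}}\newcommand{\Rs}{\mathcal R_{\rm sim}}
\newcommand{\ep}{\varepsilon}

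\title{Rate-optimal density and probability estimation on spheres:\\ the price of plugging in}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A density estimator is commonly integrated over regions to estimate their probabilities. We determine how accurate these probabilities can be when the density is $s$-H\"older on $\bS^d$ and the regions are convex or have smooth boundaries. For convex regions, one estimator can be rate-optimal for the density and $n^{-1/2}$-accurate for each probability only on the circle and on $\bS^2$. In higher dimensions the best error of a rate-optimal estimator is $n^{-1/2}(\log n)^{3/4}$ for $d=3$, $n^{-(2s+2)/(4s+d+1)}$ for $4\le d<5+2/s$, and $n^{-(s+2)/(2s+d)}$ for $d>5+2/s$. We prove that these are also the minimax rates for estimating all the probabilities simultaneously. When $d\ge3$, accuracy $n^{-1/2}$ for each probability costs a mean integrated squared error of exact order $n^{d/(2s+2)-1}$, which may diverge. The lower bounds rest on a random surface along which a perturbation of the density can be hidden.
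\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations of a random direction, with law $P$ and unknown density $f$ on the sphere $\bS^d$. An estimator $\widehat f$ of $f$ is seldom the end of an analysis. Its users integrate it over regions $A$ of their own choice and report the \emph{plug-in probabilities} $\widehat P(A)=\int_A\widehat f$.

The estimation of $f$ itself is well understood. For densities of regularity $s$, the optimal mean integrated squared error (MISE) has order $n^{-2s/(2s+d)}$; see \cite{BKMP,CGKPP}. Georgiadis and Percival \cite{GP} attained this rate on $\bS^1$ and $\bS^2$ with finite-order estimators and integrated them in closed form over angular domains. They bounded the root mean squared error of $\widehat P(A)$ by $Cn^{-s/(2s+d)}$. In their simulations, however, the plug-in probabilities are mostly close to the observed frequencies, whose error is $n^{-1/2}$. They also propose higher-dimensional spheres as a next step. This raises the following question.

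\textit{Question:} How accurate can the probabilities of a rate-optimal density estimator be? How much accuracy for the density must be given up to reach $n^{-1/2}$?

Bickel and Ritov \cite{BR} introduced the \emph{plug-in property}, which asks one estimator to be optimal for both purposes. They showed that it can be achieved for the distribution function but not for all bounded functionals together. Positive results for Donsker classes were developed in \cite{Nickl,GN1,GN2}. The classical geometric families, namely convex sets and sets with smooth boundary, lie between these two cases once the dimension is large. For convex sets and $d\ge4$, two upper bounds are available. The empirical measure has uniform error $n^{-2/(d+1)}$ \cite{KDR}. Bounded perimeter and the theory of Besov losses \cite{USP} give $n^{-(s+1)/(2s+d)}$.

We show that both bounds are polynomially suboptimal. Among rate-optimal density estimators, the best worst-case error for a \emph{single} convex region has the following order:
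\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}\hline
$d=1,2$&$d=3$&$4\le d<5+2/s$&$d>5+2/s$\\\hline
$n^{-1/2}$&$n^{-1/2}(\log n)^{3/4}$&$n^{-\frac{2s+2}{4s+d+1}}$&$n^{-\frac{s+2}{2s+d}}$\\\hline
\end{tabular}
\end{center}
Thus the two settings of \cite{GP} are exactly those in which plugging in costs nothing. The same table gives the minimax rate for estimating the probabilities of \emph{all} convex regions at once, by any method. Section~\ref{sec:rate} states these results, together with their counterparts for smooth boundaries. Section~\ref{sec:trade} describes what is gained by allowing a larger MISE.

The \emph{main difficulty} is the lower bound. Each single probability can be estimated at rate $n^{-1/2}$, and an estimator that detects where $f$ is irregular can afford to be unbiased there. We therefore perturb $f$ along a random surface whose position the sample does not reveal. This is in the spirit of the unpredictable paths of \cite{BPP} and their use for detection in \cite{ACHZ}. We combine it with the second moment method \cite{IS} and a change of measure of the type used in \cite{BL,DS}. The exponent $3/4$, and the stopping and chaining arguments behind it, come from the work of Leighton and Shor \cite{LS} and Talagrand \cite{Tal} on matchings. Dudley \cite{Dud} showed that dimension three is critical for the empirical process over convex sets.

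All proofs are collected in Section~\ref{sec:app} (the Appendix).

\subsection*{Notation}
Densities, the norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure $\sigma$ on $\bS^d$. The geodesic distance is $\rho$, its balls are $B(z,h)$, and $\partial^\ep A$ is the closed $\ep$-neighbourhood of $\partial A$. We write $C^s$ for the usual H\"older space; for integer $s$, the derivatives of order $s-1$ are Lipschitz. The empirical measure is $P_n$, and $\nu_n=P_n-P$. For a random variable $Y$, $\|Y\|_{\bE}=(\bE Y^2)^{1/2}$. Constants $c,C>0$, and those implicit in $\asymp$, depend only on the parameters $d,s,M,\beta$ introduced below. We take $n\ge2$. Suprema over regions may be restricted to a countable $L^1$-dense subfamily.

\section{Background}

\subsection{The underlying regions}

Let $d\ge2$; the circle is treated in Remark~\ref{rem}. We denote by $\cK$ the family of \emph{convex regions}, that is, intersections of $\bS^d$ with closed convex cones. For $\beta>1$, the family $\cS_\beta$ of \emph{smooth regions} consists of all rotations of the sets
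\[
\Big\{\frac{(1,tv)}{\sqrt{1+t^2}}:\ v\in\bS^{d-1},\ 0\le t\le\varrho(v)\Big\},\qquad \|\varrho-1\|_{C^\beta(\bS^{d-1})}\le\tfrac12 .
\]
Throughout, $\cA$ is $\cK$ or $\cS_\beta$. We put $\beta=2$ for $\cK$, and in both cases
\[
\alpha:=(d-1)/\beta .
\]
Our two theorems assume $\alpha<d/2$. This holds for $\cK$, and for $\cS_\beta$ with $\beta\ge2$, in every dimension.

Up to null sets, the sphere is partitioned into the $2d+2$ convex \emph{faces} $\{z:\pm z_i\ge\max_l|z_l|\}$. For upper bounds it is therefore enough to consider convex regions contained in a face. Let $\cA_0$ be this subfamily if $\cA=\cK$, and let $\cA_0=\cA$ otherwise.

\begin{lemma}\label{lem:geo}
The family $\cA_0$ has the following properties.
\begin{enumerate}
\item[\rm(G1)] $\sigma(B(z,h)\cap\partial^\ep A)\le C\ep h^{d-1}$ for all $A\in\cA_0$, $z\in\bS^d$ and $0<\ep\le h$. In particular, $\sigma(\partial^\ep A)\le C\ep$.
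\item[\rm(G2)] For $0<\ep\le1$ there is $\cN_\ep\subset\cA_0$ with $\log|\cN_\ep|\le C\ep^{-\alpha}$ such that each $A\in\cA_0$ satisfies $A\triangle A'\subset\partial^\ep A'$ for some $A'\in\cN_\ep$.
\item[\rm(G3)] If $\alpha=1$, there are $\cT_k\subset\cA_0$ with $\log|\cT_k|\le C2^k$ such that
\[
\sum_{k\ge0}\Big(2^k\min_{A'\in\cT_k}\sigma(A\triangle A')\Big)^2\le C,\qquad A\in\cA_0 .
\]
\end{enumerate}
\end{lemma}

\subsection{Density estimation on the sphere}

Fix $s,M>0$, and let $\cF$ be the set of densities with $\|f-1\|_{C^s}\le M$. A density estimator is any statistic with values in $L^2(\bS^d)$. We consider its MISE, its \emph{individual} risk and its \emph{simultaneous} risk:
\begin{gather*}
\MISE(\widehat f)=\sup_{f\in\cF}\bE_f\|\widehat f-f\|_2^2,\\
\Ri(\widehat f)=\sup_{f\in\cF}\sup_{A\in\cA}\|\widehat P(A)-P(A)\|_{\bE},\qquad
\Rs(\widehat f)=\sup_{f\in\cF}\Big\|\sup_{A\in\cA}|\widehat P(A)-P(A)|\Big\|_{\bE}.
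\end{gather*}
Clearly $\Ri\le\Rs$. The individual risk is the one studied in \cite{GP}.

Let $\phi:\bR\to[0,1]$ be smooth and even, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Put $K_h=\phi(h\sqrt{-\Delta})$, where $\Delta$ is the spherical Laplacian. This operator preserves constants, and its range consists of spherical polynomials of degree at most $1/h$. For $0<h\le2$, kernel localization and Jackson's theorem \cite{DaiXu,NPW} give
\begin{equation}\label{eq:kernel}
|K_h(z,z')|\le Ch^{-d}\big(1+\rho(z,z')/h\big)^{-d-2},\qquad \sup_{f\in\cF}\|f-K_hf\|_\infty\le Ch^s .
\end{equation}
The estimator $\widehat f_h=n^{-1}\sum_iK_h(\cdot,X_i)$ is a finite-order estimator of the kind used in \cite{GP}. More generally, we call an estimator \emph{linear} if it has the form $n^{-1}\sum_ik(\cdot,X_i)$. The next bounds follow from a standard argument; compare \cite{GN1}.

\begin{proposition}\label{prop:lin}
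For $0<h\le1$,
\[
\MISE(\widehat f_h)\le C\Big(h^{2s}+\frac1{nh^d}\Big),\qquad \Ri(\widehat f_h)\le C(n^{-1/2}+h^{s+1}).
\]
\end{proposition}

Three frequencies will appear:
\[
N_0=n^{\frac1{2s+d}},\qquad N_1=n^{\frac1{2s+1+\alpha}},\qquad N_2=n^{\frac1{2s+2}} .
\]
The cutoff $1/h=N_0$ is optimal for the density, while $1/h=N_2$ gives $\Ri\le Cn^{-1/2}$. Beyond $N_1$, a perturbation of the density along a boundary can be made undetectable.

\section{Rate-optimal density and probability estimators}\label{sec:rate}

Define
\[
r_n:=\begin{cases}
n^{-1/2},&\alpha<1,\\
n^{-1/2}(\log n)^{3/4},&\alpha=1,\\
n^{-(s+1)/(2s+1+\alpha)},&1<\alpha\le2+1/s,\\
n^{-(s+\beta)/(2s+d)},&\alpha>2+1/s .
\end{cases}
\]

\begin{theorem}\label{th:main}
Let $d\ge2$, $s>0$, $\alpha<d/2$ and $\alpha\ne2+1/s$.
\begin{enumerate}
\item[\rm(i)] There is an estimator $\widehat f$, which is a spherical polynomial of degree at most $N_2$ with integral one, such that
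\[
\MISE(\widehat f)\le Cn^{-2s/(2s+d)}\quad\text{and}\quad\Ri(\widehat f)\le\Rs(\widehat f)\le Cr_n .
\]
\item[\rm(ii)] For every $B>0$ there is $c_B>0$, independent of $n$, such that every density estimator satisfies
\[
\MISE(\widehat f)\le Bn^{-2s/(2s+d)}\quad\Longrightarrow\quad\Ri(\widehat f)\ge c_Br_n .
\]
\item[\rm(iii)] Every collection of statistics $(T_A)_{A\in\cA}$, plug-in or not, satisfies
\[
\sup_{f\in\cF}\Big\|\sup_{A\in\cA}|T_A-P(A)|\Big\|_{\bE}\ge cr_n .
\]
\end{enumerate}
If $\alpha=2+1/s<d/2$, the same holds with $r_n\log n$ in place of $r_n$ in \textup{(i)}.
\end{theorem}

\begin{remark}\label{rem}
(a) For a rate-optimal density estimator, one region that is not known in advance is as hard as all regions together. The lower bounds beyond $n^{-1/2}$ are bounds on the \emph{bias} of $\widehat P(A)$.

(b) Proposition~\ref{prop:lin} uses only (G1). It therefore also holds for arcs of $\bS^1$ and for the angular domains of $\bS^2$ considered in \cite{GP}. Since $N_0\ge N_2$ when $d\le2$, the estimator $\widehat f_{1/N_0}$ is then rate-optimal and has individual risk $O(n^{-1/2})$. For arcs, the simultaneous rate $n^{-1/2}$ is attained by the empirical measure.

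(c) The estimator in (i) splits a region into thinner and thinner layers and gives each layer its own bandwidth, thinner layers being smoothed \emph{more}. One polynomial is then fitted to all the resulting probabilities. The idea of constraining a density estimator by preliminary probability estimates appears in \cite{GN2}. We make no claim about computing time.

(d) The upper bounds use only (G1)--(G3). The lower bounds use only that $\cA$ is rotation invariant and contains the small $C^\beta$ perturbations of one cap.
\end{remark}

\section{Probability estimation beyond the optimal cutoff}\label{sec:trade}

We now allow a larger MISE. It is convenient to write the allowance as $N^d/n$, which is the order of the variance of a finite-order estimator with cutoff $N$. Set
\[
\Pi_n(N):=\inf\big\{\Ri(\widehat f):\ \MISE(\widehat f)\le N^d/n\big\},
\]
where the infimum is over all density estimators. Let $\Pi_n^{\rm lin}(N)$ be the same infimum over linear estimators.

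\begin{theorem}\label{th:trade}
Let $d\ge2$, $s>0$ and $\alpha<d/2$. There is $C_1\ge1$ such that, uniformly in $n$ and $N\ge C_1N_0$,
\[
\Pi_n(N)\asymp\begin{cases}
n^{-1/2},&\alpha<1,\\
n^{-1/2}\big(1+\log_+(N_2/N)\big)^{3/4},&\alpha=1,\\
n^{-1/2}+\max(N,N_1)^{-(s+1)},&1<\alpha<2+1/s .
\end{cases}
\]
The last formula also holds for $\alpha\ge2+1/s$ when $N\ge N_1$. In all cases,
\[
\Pi_n^{\rm lin}(N)\asymp n^{-1/2}+N^{-(s+1)} .
\]
\end{theorem}

In the third case, raising the allowance from $N_0$ to $N_1$ does not improve the rate at all, and beyond $N_1$ plain undersmoothing is optimal. For $d\ge3$, every \emph{linear} rate-optimal estimator misses $r_n$ by a power of $n$.

The second half of our question has an answer with no restriction on $\alpha$.

\begin{corollary}\label{cor}
Let $d\ge2$, and let $\cA$ be $\cK$ or $\cS_\beta$ with $\beta>1$. For every sufficiently large fixed $B$, as $n\to\infty$,
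\[
\inf\big\{\MISE(\widehat f):\ \Ri(\widehat f)\le Bn^{-1/2}\big\}\asymp
\begin{cases}n^{-2s/(2s+d)},&\alpha<1,\\ n^{d/(2s+2)-1},&\alpha\ge1,\end{cases}
\]
with constants that may depend on $B$.
\end{corollary}

In particular, if $d>2s+2$, a density estimator that is $n^{-1/2}$-accurate for each convex region has a MISE that tends to infinity.

\section{Conclusion}

For convex and smooth regions, a rate-optimal density estimator can have parametric accuracy for each probability exactly when $\alpha<1$. At $\alpha=1$ the cost of that accuracy jumps by a power of $n$. For convex regions we have found the best error of a rate-optimal estimator in every dimension, and the whole trade-off when $d<5+2/s$.

Three cases are not settled here. At $\alpha=2+1/s$ the bounds of Theorem~\ref{th:main} differ by a factor $\log n$. For $\alpha>2+1/s$ we have not determined $\Pi_n(N)$ in the range $N_0\ll N\ll N_1$. Finally, rough boundaries with $\alpha\ge d/2$ are covered only by Corollary~\ref{cor}.

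\section{Appendix}\label{sec:app}

\subsection{Proofs of the background results}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
Members of $\cS_\beta$ are uniformly bi-Lipschitz images of a ball, which gives (G1). By the Kolmogorov--Tikhomirov theorem \cite{Dud}, a ball of $C^\beta(\bS^{d-1})$ has $\ep$-entropy at most $C\ep^{-\alpha}$ in the supremum norm. Together with an $\ep$-net of rotations, this gives (G2).

For $\cK$, central projection is bi-Lipschitz near a face and maps its convex subregions to convex sets $E\subset[-1,1]^d$. Steiner's formula for $E\cap B(z,2h)$ gives (G1). By Bronshtein's theorem \cite{Bro}, these sets have $\ep$-entropy at most $C\ep^{-(d-1)/2}$ in the Hausdorff distance. Two convex sets at Hausdorff distance at most $\ep$ satisfy $E\triangle E'\subset\partial^\ep E'$. This gives (G2).

For (G3) we use Talagrand's ellipsoid theorem \cite[Section 4.1]{Tal}. It states that every subset $\mathcal E$ of $\{v\in\ell^2:\sum_i i^2v_i^2\le1\}$ has subsets $\mathcal E_k$ with $|\mathcal E_k|\le2^{2^k}$ and
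\[
\sup_{v\in\mathcal E}\sum_k4^k\operatorname{dist}(v,\mathcal E_k)^2\le C .
\]
In the basis of spherical harmonics, a ball of the Sobolev space $H^{d-1}(\bS^{d-1})$ lies in a multiple of this ellipsoid. For $\cS_{d-1}$, the radial functions lie in such a ball, and $\sigma(A\triangle A')\le C\|\varrho-\varrho'\|_2$ for a fixed rotation. Adding a $4^{-k}$-net of rotations proves (G3).

It remains to treat $\cK$ with $d=3$. Following \cite{Bro}, let $E^+=\{z:\operatorname{dist}(z,E)\le4\}$. The map $z\mapsto z+4\nabla\operatorname{dist}(z,E')$ sends $E\setminus E'$ into $E^+\setminus E'^+$. It does not decrease distances, because the gradient of a convex function is monotone. Hence
\[
|E\triangle E'|\le|E^+\triangle E'^+|\le C\|\varrho-\varrho'\|_2,
\]
where $\varrho,\varrho'$ are the radial functions of $E^+,E'^+$. Near $\partial E^+$, the function $\operatorname{dist}(\cdot,E)$ has a uniformly Lipschitz gradient and a radial derivative bounded below. By the implicit function theorem, $\varrho$ has a uniformly Lipschitz gradient. So it lies in a fixed ball of $H^2(\bS^2)$, and the ellipsoid theorem applies again.
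\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
By \eqref{eq:kernel}, $\operatorname{Var}\widehat f_h(z)\le C/(nh^d)$, and the bound on the MISE follows. For $A\in\cA_0$, \eqref{eq:kernel} also gives $|\one_A-K_h\one_A|(z)\le C(1+\rho(z,\partial A)/h)^{-2}$. Hence, by (G1),
\begin{equation}\label{eq:per}
\|\one_A-K_h\one_A\|_1\le Ch .
\end{equation}
Since $(\Id-K_{2h})(\Id-K_h)=\Id-K_h$, we obtain
\begin{equation}\label{eq:bias}
|\langle\one_A,f-K_hf\rangle|=|\langle\one_A-K_{2h}\one_A,f-K_hf\rangle|\le Ch^{s+1}.
\end{equation}
Finally, $\int_A\widehat f_h=P_nK_h\one_A$ has variance at most $C/n$.
\end{proof}

\subsection{The upper bound}

We need three estimates. First, let $A\in\cA_0$, $\ep\le h$ and $|v|\le\one_{\partial^{\ep}A}$. Summing \eqref{eq:kernel} over dyadic annuli and using (G1) gives $\|K_hv\|_1\le C\ep$ and
\begin{equation}\label{eq:shell}
\|K_hv\|_\infty\le C\ep/h,\qquad\|K_hv\|_2^2\le C\ep^2/h .
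\end{equation}
Second, consider at most $e^{\ell}$ functions $g$, where $\ell\ge1$, with $\|g\|_2\le a$ and $\|g\|_\infty\le b$. Since $f$ is bounded, Bernstein's inequality gives
\begin{equation}\label{eq:max}
\big\|\max_g|\nu_ng|\big\|_{\bE}\le C\big(a\sqrt{\ell/n}+b\ell/n\big).
\end{equation}
Third, let $Y=\sup_g|\nu_ng|$ over a separable class with the same bounds $a,b$. The Talagrand--Bousquet inequality \cite[Chapter 12]{BLM} gives
\begin{equation}\label{eq:tal}
\bP\big(Y>2\bE Y+Ca\sqrt{x/n}+Cbx/n\big)\le e^{-x},\qquad x>0 .
\end{equation}

Put $\bar\alpha=\max(\alpha,1)$ and $h_*=n^{-1/(2s+1+\bar\alpha)}$. If $\alpha<d/2$, then $1/N_2\le h_*\le1/N_0$.

\begin{proposition}\label{prop:up}
Let $\alpha<d/2$ and $h_*\le h\le1/N_0$. Set $\delta=n^{-1/2}(1+\log(h/h_*))^{3/4}$ if $\alpha=1$, $\delta=r_n\log n$ if $\alpha=2+1/s$, and $\delta=r_n$ otherwise. There is a polynomial estimator $\widehat f$ of degree at most $1/h_*$, with integral one, such that
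\[
\MISE(\widehat f)\le C/(nh^d),\qquad\Ri(\widehat f)\le C\delta .
\]
If $h=1/N_0$, then also $\Rs(\widehat f)\le C\delta$.
\end{proposition}

\begin{proof}
\emph{Step 1: layers.} Let
\[
\ep_i=2^{-i}h_*,\qquad h_i=\min\big(h,\,2^{i\bar\alpha/(2s+1)}h_*\big),\qquad0\le i\le I,
\]
where $I$ is the first index with $h_I=h$. Then $\ep_i^{-\bar\alpha}\asymp nh_i^{2s+1}$. We claim that
\begin{equation}\label{eq:sum}
\sum_{i=0}^I\ep_ih_i^s\le C\delta .
\end{equation}
Up to constants, the terms form a geometric sequence with ratio $2^{\bar\alpha s/(2s+1)-1}$. If $\alpha<2+1/s$, the first term $h_*^{s+1}$ dominates. If $\alpha=2+1/s$, there are $O(\log n)$ comparable terms. If $\alpha>2+1/s$, the last term dominates. Its order is $(nh^{2s+1})^{-1/\alpha}h^s$, which increases with $h$ and equals $N_0^{-s-\beta}$ at $h=1/N_0$. This proves \eqref{eq:sum}.

For $A\in\cA_0$, choose $A_i\in\cN_{\ep_i}$ as in (G2). Put $D_0=\one_{A_0}$, $D_i=\one_{A_i}-\one_{A_{i-1}}$ for $i\ge1$, and
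\[
g_A=K_h\one_A+\sum_{i=0}^I(K_{h_i}-K_h)D_i .
\]
Then $\one_A-g_A=\sum_i(\Id-K_{h_i})D_i+(\Id-K_h)(\one_A-\one_{A_I})$. We apply \eqref{eq:bias} to the term $i=0$, and \eqref{eq:kernel} and (G1) to the others. By \eqref{eq:sum},
\begin{equation}\label{eq:gbias}
|Pg_A-P(A)|\le C\delta .
\end{equation}

\emph{Step 2: thin layers.} For $i\ge1$, the function $D_i$ has at most $\exp(Cnh_i^{2s+1})$ possible values as $A$ varies. It is supported in $\partial^{\ep_i}A_i\cup\partial^{\ep_{i-1}}A_{i-1}$. By \eqref{eq:shell} and \eqref{eq:max},
\begin{equation}\label{eq:thin}
\big\|\max_A|\nu_nK_{h'}D_i|\big\|_{\bE}\le C\ep_ih_i^s,\qquad h'\in\{h_i,h\}.
\end{equation}

\emph{Step 3: the first layer.} Let $\Gamma=K_{h_*}-K_h$; if $h=1/N_0$, we also allow $\Gamma=K_h$. These operators are uniformly bounded on $L^2$ and on $L^\infty$. We claim that
\begin{equation}\label{eq:first}
\big\|\max_{A\in\cN_{h_*}}|\nu_n\Gamma\one_A|\big\|_{\bE}\le C\delta .
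\end{equation}
If $\alpha\ne1$, we telescope $\one_A$ along the nets $\cN_\ep$, $\ep=2^lh_*\le1$. By \eqref{eq:max}, the left side is at most $C\sum_\ep\big((\ep^{1-\alpha}/n)^{1/2}+\ep^{-\alpha}/n\big)\le Ch_*^{s+1}$.

Let $\alpha=1$ and $\Gamma=K_{h_*}-K_h$. Take $k_0\le k_1$ with $2^{k_0}\asymp1/h$ and $2^{k_1}\asymp1/h_*$, and let $A^k$ be a member of $\cT_k$ nearest to $A$. We telescope along $\emptyset,A^{k_0},\dots,A^{k_1},A$. The links at stage $k$ have at most $\exp(C2^k)$ possible values. By Bernstein's inequality, for $x\ge1$ and with probability at least $1-Ce^{-x}$, every link $v$ at every stage $k$ satisfies
\[
|\nu_n\Gamma v|\le Cx\big(\|\Gamma v\|_2\sqrt{2^k/n}+2^k/n\big).
\]
The first link has $\|\Gamma v\|_2^2\le Ch$ by \eqref{eq:per}. Also $2^{k_1}/n\le Cn^{-1/2}$. So the sum over the links is at most
\[
Cxn^{-1/2}\Big(1+\sum_{k=k_0}^{k_1}\big(2^k\sigma(A\triangle A^k)\big)^{1/2}\Big)\le Cxn^{-1/2}(k_1-k_0+1)^{3/4},
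\]
by H\"older's inequality and (G3). For $\Gamma=K_h$ we take $k_0=0$. This is enough, because $\alpha=1$ forces $d\ge3$, so that $\log(N_2/N_0)\asymp\log n$. This proves \eqref{eq:first}.

\emph{Step 4: the estimator.} Let $\widehat f$ be the unique minimizer of
\[
\delta^{-2}\sup_{A\in\cA_0}\Big|P_ng_A-\int_Aq\Big|^2+nh^d\|q-\widehat f_h\|_2^2
\]
over polynomials $q$ of degree at most $1/h_*$ with integral one. One competitor is $f^\sharp=\widehat f_h+(K_{h_*}-K_h)f$. It satisfies $nh^d\|f^\sharp-\widehat f_h\|_2^2\le Cnh^{2s+d}\le C$ and
\[
P_ng_A-\int_Af^\sharp=\sum_{i=0}^I\nu_n(K_{h_i}-K_h)D_i+Pg_A-PK_{h_*}\one_A .
\]
By \eqref{eq:bias} and \eqref{eq:sum}--\eqref{eq:first}, the criterion has expectation at most $C$ at $f^\sharp$, and hence at $\widehat f$. This gives the bound on the MISE, and also $\|\sup_A|\int_A(\widehat f-f^\sharp)|\|_{\bE}\le C\delta$. Moreover, uniformly in $A$,
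\[
\int_Af^\sharp-P(A)=\nu_nK_h\one_A+O(h_*^{s+1}).
\]
The first term has variance at most $C/n$, so $\Ri(\widehat f)\le C\delta$.

\emph{Step 5: the simultaneous risk.} Let $h=1/N_0$. We must bound $\sup_A|\nu_nK_h\one_A|$. By \eqref{eq:thin} and \eqref{eq:first}, only $\one_A-\one_{A_I}$ remains. With $S=\partial^{\ep_I}A_I$, its contribution is at most
\[
Y_S=\sup_{|v|\le\one_S}|\nu_nK_hv|=\int_S|\widehat f_h-K_hf|\,d\sigma .
\]
We have $\bE Y_S\le C\ep_I(nh^d)^{-1/2}=C\ep_Ih^s$, and there are at most $\exp(Cnh^{2s+1})$ sets $S$. Now \eqref{eq:shell}, \eqref{eq:tal} and a union bound give $\|\max_SY_S\|_{\bE}\le C\ep_Ih^s\le C\delta$.
\end{proof}

\subsection{Coordinates for the lower bounds}

Put $m=d-1$ and $\bT=\bR/\mathbb Z$. Write the points of $\bS^d$ as
\[
\big(x,\ \sqrt{1-|x|^2}\cos2\pi y,\ \sqrt{1-|x|^2}\sin2\pi y\big),\qquad x\in\bR^m,\ |x|\le1,\ y\in\bT .
\]
Then $\sigma$ is a constant multiple of $dx\,dy$, and translations in $y$ are rotations. Over a small cube around $x=0$, the cap of radius $\pi/4$ centred at $(x,y)=(0,0)$ is $\{|y|\le y_0(x)\}$, with $y_0$ smooth. We replace $y$ by $y-y_0(x)$ and map the cube affinely onto $[-2,3]^m$. Now $d\sigma=\kappa\,dx\,dy$ for a constant $\kappa$, and the upper edge of the cap is $\{y=0\}$. Functions on this cylinder are extended by zero to $\bS^d$.

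The cap has radial function $\varrho\equiv1$. Move its upper edge to the graph of a smooth function with compact support in $(-2,3)^m$ and small $C^\beta$ norm. By the implicit function theorem, the new region has $\|\varrho-1\|_{C^\beta}$ small. It therefore belongs to $\cS_\beta$, and it is convex if $\beta=2$.

For a function $g$ of $x$, and for $p(x)=p_0+p_1\cdot x$ with $(p_0,p_1)\in\bT\times\bR^m$, define
\[
\chi_g(x,y)=\one\{0<y\le g(x)\}-\one\{g(x)<y\le0\},\qquad S_pF(x,y)=F(x,y-p(x)).
\]
There is $c_0>0$ with the following property:
\begin{equation}\label{eq:rich}
\begin{gathered}
\text{if $g$ is smooth, supported in $[-1,2]^m$, $\|g\|_{C^\beta}\le c_0$ and $|p_1|_\infty\le c_0$,}\\
\text{then $S_p\chi_g=\one_A-\one_{A'}$ for some $A,A'\in\cA$.}
\end{gathered}
\end{equation}
Indeed, cut off $p_1\cdot x$ smoothly outside $[-1,2]^m$, use it as the edge with and without $g$ added, and rotate by $p_0$.

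\begin{lemma}\label{lem:pl}
Let $F,G$ be bounded real functions on the cylinder, with Fourier coefficients $F_k(x),G_k(x)$ in $y$, and suppose $F_0=0$. Then
\[
\int_{\bR^m}\int_{\bT}\langle S_pF,G\rangle^2\,dp_0\,dp_1=\kappa^2\sum_{k\ne0}|k|^{-m}\int|F_k|^2|G_k|^2\,dx .
\]
\end{lemma}

\begin{proof}
We have $\langle S_pF,G\rangle=\kappa\sum_ke^{-2\pi ikp_0}\int F_k\overline{G_k}e^{-2\pi ikp_1\cdot x}dx$. Apply Parseval's identity in $p_0$ and Plancherel's theorem in $kp_1$.
\end{proof}

\subsection{The hidden surface}

In this subsection $\alpha<d/2$. Equivalently,
\[
\gamma:=\beta d-2m>0 .
\]

\subsubsection*{The surface}
Fix integers $0\le j_0\le J$ and put $L=J-j_0+1$. We require $L=1$ unless $\beta$ is an integer. With a small constant $c_1$ to be chosen, set
\[
\eta=c_1L^{-1/2},\qquad w_j=\big(1+(j_0-j)_+\big)^{-2},\qquad\ep_j=\eta w_j2^{-j\beta},\qquad0\le j\le J .
\]
Let $\cD_j$ be the set of dyadic subcubes of $[0,1]^m$ of side $2^{-j}$. For $Q=2^{-j}(v+[0,1]^m)$, write $x_Q=2^jx-v$. Fix two smooth functions with values in $[0,1]$: a nonzero $\varphi$ with compact support in $(0,1)^m$, and $\theta$ with compact support in $(-1,2)^m$ and equal to $1$ on $[0,1]^m$.

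Attach to each cube a uniform sign $\omega_Q$ and a uniform point $(\xi_Q,\zeta_Q)\in[-1,1]\times[-1,1]^m$, all independent. Define
\[
g_Q=\ep_j\big[\theta(x_Q)(\xi_Q+\zeta_Q\cdot x_Q)+\omega_Q\varphi(x_Q)\big]\quad(Q\in\cD_j),\qquad g_j=\sum_{i\le j}\sum_{Q\in\cD_i}g_Q,
\]
with $g_{-1}=0$. The affine terms will hide the surface, and the signs will correlate it with the density. We also put
\[
e_j=\sum_{Q\in\cD_j}\omega_Q\varphi(x_Q),\qquad G_j=g_j-\ep_je_j .
\]
Note that $G_j$ does not depend on the signs of level $j$ or higher.

\begin{lemma}\label{lem:stop}
If $c_1$ is small, there is a smooth random function $g$, supported in $[-1,2]^m$, such that $\|g\|_{C^\beta}\le c_0$ and $\bP(g(x)\ne g_J(x))\le Cc_1^2$ for every $x$. Here $C$ does not depend on $c_1$.
\end{lemma}

\begin{proof}
Level $j$ has $C^\beta$ norm at most $C\eta w_j$. If $L=1$, then $\sum_jw_j<2$ and we take $g=g_J$.

Otherwise $\beta$ is an integer. Fix a small $\tau>0$ depending on $c_0$. Going through the levels in order, discard $Q\in\cD_j$ if $|D^\beta g_{j-1}|>\tau$ somewhere on $3Q$, or if $3Q$ meets $3Q'$ for a discarded cube $Q'$ of lower level. Let $g$ be the sum of the $g_Q$ over the retained cubes.

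Given $x$, let $j$ be the last level with a retained cube such that $x\in3Q$; if there is none, $D^\beta g(x)=0$. No cube $Q'$ of lower level with $x\in3Q'$ was discarded, and $|D^\beta g_{j-1}(x)|\le\tau$. Hence $|D^\beta g(x)|\le\tau+C\eta$. Since $g$ has compact support, $\|g\|_{C^\beta}\le c_0$ for small $\tau$ and $c_1$.

If $g(x)\ne g_J(x)$, then $x\in3Q$ for a discarded cube $Q$. Tracing the discards back, we find a level $l$ and a point $x'$ with $|x-x'|\le C2^{-l}$ and $|D^\beta g_{l-1}(x')|>\tau$. Since $|D^{\beta+1}g_{l-1}|\le C\eta2^l$, we get $|D^\beta g_{l-1}(x)|>\tau/2$. The sequence $D^\beta g_l(x)$ has independent centred increments of size at most $C\eta w_l$. By Kolmogorov's maximal inequality, this event has probability at most $C\eta^2L=Cc_1^2$.
\end{proof}

\subsubsection*{The density}
For $j_0\le j\le J$ we have $|g_J-G_j|\le C\ep_j$. Let $H_j$ be the largest power of two not exceeding $c_2/\ep_j$. The constant $c_2$ is independent of $c_1$ and is chosen so that
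\begin{equation}\label{eq:near}
|g_J-G_j|\le1/(12H_j).
\end{equation}
Then $H_{j+1}\ge2H_j$, and $H_j\ge2^{j+1}$ if $c_1$ is small. Let
\[
\psi_j(y)=\frac1{H_j}\sum_{k=H_j}^{2H_j-1}\cos2\pi ky .
\]
These functions have disjoint spectra, and $\psi_j(y)\ge\frac12$ for $|y|\le1/(12H_j)$. Given $b>0$, define the amplitudes $a_j>0$ and the perturbation $u$ by
\begin{equation}\label{eq:b}
na_j^2\,2^{-jm}/H_j=b,\qquad u(x,y)=\sum_{j=j_0}^Ja_je_j(x)\psi_j(y-G_j(x)).
\end{equation}
Let $p$ be uniform on $\bT\times[-c_0,c_0]^m$ and independent of everything else. Our random density is $f=1+S_pu$.

Since $\beta>1$, the derivatives of $G_j$ of order $l\ge1$ are $O(2^{j(l-1)})$. So the derivatives of order $l$ of the $j$th term of $S_pu$ are $O(a_jH_j^l)$. By interpolation, $\|S_pu\|_{C^s}\le C\sum_ja_jH_j^s$. Also $\int S_pu\,d\sigma=0$. Hence there is $c_3>0$ such that $f\in\cF$ whenever
\begin{equation}\label{eq:holder}
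\sum_{j=j_0}^Ja_jH_j^s\le c_3 .
\end{equation}

\begin{lemma}\label{lem:gain}
If $c_1$ is small, then $\bE\langle\chi_g,u\rangle\ge c\sum_{j=j_0}^Ja_j/H_j$.
\end{lemma}

\begin{proof}
Let $\Psi_j(y)=\int_0^y\psi_j$, so that $|\Psi_j|\le1/H_j$. Then
\[
\langle\chi_g,u\rangle=\kappa\sum_ja_j\int e_j\big[\Psi_j(g-G_j)-\Psi_j(-G_j)\big]dx .
\]
The term $e_j\Psi_j(-G_j)$ has mean zero. Next, $g_J-G_j=\ep_je_j+(g_J-g_j)$, and the last bracket does not depend on the signs of level $j$. Averaging over $\omega_Q$ and using \eqref{eq:near} gives
\[
\bE\big[e_j\Psi_j(g_J-G_j)\big](x)\ge\tfrac12\ep_j\varphi(x_Q)^2,\qquad x\in Q\in\cD_j .
\]
By Lemma~\ref{lem:stop}, replacing $g_J$ by $g$ changes the left side by at most $Cc_1^2/H_j$. Since $\ep_j\ge c_2/(2H_j)$, integrating over $[0,1]^m$ proves the lemma.
\end{proof}

From now on $c_1$ is fixed, and we write $H=H_{j_0}$.

\subsubsection*{Two independent copies rarely overlap}
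Primes denote an independent copy of all the random objects above. The next lemma is the key estimate.

\begin{lemma}\label{lem:overlap}
Let $Z=n\langle S_pu,S_{p'}u'\rangle$. Then $\bE Z^2\le Cb^22^{2j_0m}H^{-d}$. Moreover, there is a constant $b_0>0$ such that
\[
\bE e^{2Z}-1\le Cb^22^{2j_0m}H^{-d}\qquad\text{for }b\le b_0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the signs.} Different levels have disjoint spectra in $y$, and different cubes of one level have disjoint supports in $x$. Hence $Z=\sum_{j=j_0}^J\sum_{Q\in\cD_j}\omega_Q\omega_Q'z_Q$, where
\[
z_Q=\kappa na_j^2\iint\varphi(x_Q)^2\,\psi_j(y-G_j-p)\,\psi_j(y-G_j'-p')\,dx\,dy .
\]
Since $\int\psi_j^2=1/(2H_j)$, we have $|z_Q|\le Cb$. Put $V_j=\sum_{Q\in\cD_j}z_Q^2$ and $V=\sum_jV_j$. All sums over $j$ in this proof are restricted to $j_0\le j\le J$.

Each $z_Q$ depends only on signs of lower level. Integrating out the signs from level $J$ downwards gives $\bE Z^2=\bE V$ and $\bE e^{4Z-8V}\le1$. By the Cauchy--Schwarz inequality,
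\begin{equation}\label{eq:ZV}
\bE e^{2Z}\le(\bE e^{8V})^{1/2}\le\bE e^{8V}.
\end{equation}

\emph{Step 2: first moments.} Add an arbitrary affine function $\tilde p$ to $G_j$ in the definition of $z_Q$. Whatever the values of the random variables, Lemma~\ref{lem:pl} and \eqref{eq:b} give
\begin{equation}\label{eq:int}
\int z_Q^2\,d\tilde p\le Cn^2a_j^4\,2^{-jm}H_j^{-3-m}=Cb^22^{jm}H_j^{-d}.
\end{equation}
The tilt $p$ has a bounded density, and $H_j\asymp H2^{(j-j_0)\beta}$. Therefore
\begin{equation}\label{eq:EV}
\bE V_j\le Cb^22^{2jm}H_j^{-d}\le Cb^22^{2j_0m}H^{-d}\,2^{-\gamma(j-j_0)} .
\end{equation}
This proves the bound on $\bE Z^2$.

Now let $U\in\cD_i$ contain $Q\in\cD_j$. On $Q$, the pair $(\xi_U,\zeta_U)$ adds to $G_j$ a random affine function. Its density on $\bT\times\bR^m$ is at most $\ep_i^{-d}2^{-im}$. Write $\bE_U$ for the average over this pair alone. By \eqref{eq:int},
\begin{equation}\label{eq:local}
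\bE_Uz_Q^2\le Cb^22^{(j-i)m}(\ep_j/\ep_i)^d=Cb^2w_i^{-d}\,2^{-(j-i)(m+\gamma)} .
\end{equation}

\emph{Step 3: removing one level at a time.} For $-1\le i\le J$, let $\cG_i$ be generated by $p$, all signs, all primed variables, and the pairs $(\xi_U,\zeta_U)$ of level at most $i$. Define
\[
q_i=1+(2^{\gamma/2}-1)w_i,\qquad\lambda_{j,i}=8\prod_{l=i+1}^jq_l,\qquad W_i=\sum_j\lambda_{j,i}\,\bE[V_j\mid\cG_i],
\]
where empty products equal one. Thus $W_J=8V$. We claim that, for small $b$,
\begin{equation}\label{eq:super}
\bE[e^{W_i}\mid\cG_{i-1}]\le e^{W_{i-1}},\qquad0\le i\le J .
\end{equation}
To prove this, write
\[
W_i=8\sum_{j<i}V_j+\sum_{U\in\cD_i}Y_U,\qquad Y_U=\sum_{j\ge i}\lambda_{j,i}\sum_{Q\in\cD_j,\ Q\subset U}\bE[z_Q^2\mid\cG_i].
\]
The first sum is $\cG_{i-1}$-measurable, and
\[
W_{i-1}=8\sum_{j<i}V_j+q_i\sum_{U\in\cD_i}\bE[Y_U\mid\cG_{i-1}].
\]
In $Y_U$, a term with $j=i$ is at most $Cb^2$, and it occurs only when $w_i=1$. For $j>i$ there are $2^{(j-i)m}$ cubes $Q$, and we apply \eqref{eq:local} to the ancestor of $Q$ at level $i+1$. Since $\lambda_{j,i}\le8\cdot2^{\gamma(j-i)/2}$ and $w_{i+1}\ge w_i$,
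\begin{equation}\label{eq:Y}
0\le Y_U\le Cb^2w_i^{-d}\sum_{j\ge\max(i,j_0)}2^{-\gamma(j-i)/2}\le Cb^2w_i .
\end{equation}
The last inequality holds because $\gamma>0$ and $w_i$ is only polynomially small in $j_0-i$.

Given $\cG_{i-1}$, the variable $Y_U$ depends only on the pairs attached to $U$ and to its neighbours. Sort the cubes by their position modulo $3$. This gives $3^m$ classes, and within each class the $Y_U$ are conditionally independent. As in \cite{Jan}, we apply H\"older's inequality across the classes. Together with \eqref{eq:Y} and $e^y\le1+y+y^2$ on $[0,1]$, this gives, for small $b$,
\[
\bE\big[e^{\sum_UY_U}\mid\cG_{i-1}\big]\le\prod_U\bE\big[e^{3^mY_U}\mid\cG_{i-1}\big]^{3^{-m}}\le\exp\Big((1+Cb^2w_i)\sum_U\bE[Y_U\mid\cG_{i-1}]\Big).
\]
If $b_0$ is small, then $1+Cb^2w_i\le q_i$, which proves \eqref{eq:super}.

\emph{Step 4: conclusion.} By \eqref{eq:Y} with $i=0$, we have $0\le W_{-1}\le1$ if $b_0$ is small. Iterating \eqref{eq:super} therefore gives
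\[
\bE e^{8V}-1\le\bE e^{W_{-1}}-1\le2\sum_j\lambda_{j,-1}\bE V_j .
\]
Since $\sum_{l\le j_0}w_l<2$, we have $\lambda_{j,-1}\le C2^{\gamma(j-j_0)/2}$. The lemma now follows from \eqref{eq:ZV} and \eqref{eq:EV}.
\end{proof}

\subsubsection*{From the overlap to the bias}

\begin{proposition}\label{prop:hid}
There is a constant $C_2$ with the following property. Suppose that \eqref{eq:holder} holds, $H\ge C_2N$ and $\MISE(\widehat f)\le N^d/n$. If $b\le b_0$, or if $\widehat f$ is linear, then
\[
\Ri(\widehat f)\ge c\sum_{j=j_0}^Ja_j/H_j .
\]
\end{proposition}

\begin{proof}
Let $\mathcal V$ be the de la Vall\'ee Poussin kernel on $\bT$ whose Fourier coefficients equal $1$ for $|k|\le H/2$ and vanish for $|k|\ge H$. It has $\|\mathcal V\|_1\le3$. With convolution in $y$, put
\[
t=S_p(\chi_g-\mathcal V*\chi_g).
\]
By \eqref{eq:rich}, $t$ is a signed mixture of indicators of members of $\cA$, of total mass at most $8$. Since $u$ has no frequency below $H$, we have $\langle t,f-1\rangle=\langle\chi_g,u\rangle$. Writing $\bE$ for the average over the construction, we obtain
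\begin{equation}\label{eq:start}
8\Ri(\widehat f)\ge\bE\langle\chi_g,u\rangle-\bE\,\bE_f\langle t,\widehat f-1\rangle .
\end{equation}

Let $\bE_1$ denote expectation under the uniform density, and let $\Lambda=\prod_if(X_i)$. We have $\bE t=0$, because $p_0$ is uniform and $t$ has no zero frequency. So the last term of \eqref{eq:start} equals $\bE_1\langle\bE[t(\Lambda-1)],\widehat f-1\rangle$. Put
\[
\Xi=\bE_1(\Lambda-1)(\Lambda'-1)=(1+Z/n)^n-1 .
\]
Two applications of the Cauchy--Schwarz inequality bound that term by
\begin{equation}\label{eq:CS}
(N^d/n)^{1/2}\big(\bE[\langle t,t'\rangle\Xi]\big)^{1/2}\le(N^d/n)^{1/2}\big(\bE\langle t,t'\rangle^2\big)^{1/4}\big(\bE\Xi^2\big)^{1/4}.
\end{equation}

The Fourier coefficients of $t$ in $y$ vanish for $|k|\le H/2$ and are at most $1/|k|$ in modulus otherwise. Averaging over $p$ with Lemma~\ref{lem:pl} gives
\[
\bE\langle t,t'\rangle^2\le C\sum_{k>H/2}k^{-m-4}\le CH^{-d-2}.
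\]
Next, $\bE\Xi=\bE_1(\bE\Lambda-1)^2\ge0$ and $0\le1+\Xi\le e^Z$. By Lemma~\ref{lem:overlap} and \eqref{eq:b},
\[
\bE\Xi^2\le\bE e^{2Z}-1\le Cb^22^{2j_0m}H^{-d}=Cn^2a_{j_0}^4H^{-d-2}.
\]
If $\widehat f$ is linear, the change of measure remains valid with $\Lambda=1+\sum_i(f(X_i)-1)$. Then $\Xi=Z$, and the same bound on $\bE\Xi^2$ holds for every $b$.

In both cases \eqref{eq:CS} is at most $C(N/H)^{d/2}a_{j_0}/H$. If $C_2$ is large, this is less than half the lower bound in Lemma~\ref{lem:gain}. The result follows from \eqref{eq:start}.
\end{proof}

\subsection{A second lower bound}

\begin{proposition}\label{prop:dense}
If $N\ge N_0$ and $\MISE(\widehat f)\le N^d/n$, then $\Ri(\widehat f)\ge cN^{-(s+\beta)}$.
\end{proposition}

\begin{proof}
Let $h=2^{-j}\le1/N$, $a=ch^s$ and $\ep=ch^\beta\le h/8$, with $c$ small. Fix a smooth $\psi$ with compact support in $(-\frac12,\frac12)$, equal to $1$ on $[-\frac14,\frac14]$, and with integral zero. Take independent uniform signs $\omega_{Q,l}$ for $Q\in\cD_j$ and $0\le l<2^j$. Put
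\[
f=1+a\sum_{Q,l}\omega_{Q,l}\varphi(x_Q)\psi(y/h-l),\qquad v_l=\ep\sum_Q\omega_{Q,l}\varphi(x_Q),
\]
\[
t(x,y)=\sum_l\int_{-h/8}^{h/8}(\chi_{v_l}-\chi_{-v_l})(x,y-lh-z)\,dz .
\]
Then $f\in\cF$ and $f\ge\frac12$. By \eqref{eq:rich}, $t$ is a signed mixture of indicators of members of $\cA$, of total mass at most one. Moreover $t=\sum\omega_{Q,l}t_{Q,l}$, where $t_{Q,l}$ is deterministic, is supported in $Q\times\{|y-lh|\le h/4\}$, and satisfies $0\le t_{Q,l}\le2\ep$. Direct integration gives $\langle t,f-1\rangle=\frac12\kappa a\ep\int\varphi^2$.

Let $X$ denote the sample. Fix all signs but one, and let $p_\pm$ be the two possible densities of $X$. The conditional mean of the remaining sign has second moment
\[
\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le Cna^2h^d .
\]
By Jensen's inequality, $\bE\|\bE[t\mid X]\|_2^2\le C\ep^2na^2h^d$. Also $\bE\|\widehat f-1\|_2^2\le2N^d/n+Ca^2\le CN^d/n$, since $N\ge N_0$. Hence
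\[
\Ri(\widehat f)\ge\bE\langle t,f-1\rangle-\bE\big\langle\bE[t\mid X],\widehat f-1\big\rangle\ge a\ep\big(c-C(Nh)^{d/2}\big).
\]
It remains to take $h$ comparable to a sufficiently small multiple of $1/N$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{th:trade}]
For the upper bounds, take $C_1$ large. Proposition~\ref{prop:lin} with $h=C_1^{1/2}/N$ gives
\[
\Pi_n(N)\le\Pi_n^{\rm lin}(N)\le C(n^{-1/2}+N^{-s-1}).
\]
This suffices when $\alpha\ge1$ and $N\ge N_1$. If $\alpha=1$ and $N<N_1=N_2$, we use Proposition~\ref{prop:up} with the same $h$. In the remaining cases we use it with $h=1/N_0$.

We turn to the lower bounds. The bound $cn^{-1/2}$ follows from Le Cam's two-point method, applied to the densities $1\pm cn^{-1/2}z_1$ and a cap centred at $(1,0,\dots,0)$.

Next take $L=1$, and let $j_0$ be least such that $H\ge\max(C_2N,N_1)$. Then $H\asymp\max(N,N_1)$ and $2^{j_0m}\asymp H^\alpha$. Choose $b$ so that $a_{j_0}=c'H^{-s}$. For small $c'$, \eqref{eq:holder} holds and
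\[
b\asymp c'^2nH^{-(2s+1+\alpha)}\le c'^2,
\]
so that $b\le b_0$. Proposition~\ref{prop:hid} gives, for every $\alpha<d/2$,
\begin{equation}\label{eq:low}
\Pi_n(N)\ge c\max(N,N_1)^{-(s+1)} .
\end{equation}
For linear estimators $b$ is unrestricted. We may then take $H\asymp N$, which gives $\Pi_n^{\rm lin}(N)\ge cN^{-s-1}$.

Finally let $\alpha=1$, so that $\beta=m$ is an integer. We may assume that $N_2/N$ exceeds a large constant. Take $L=\lfloor c'\log(N_2/N)\rfloor\ge1$, and let $j_0$ be least such that $H\ge C_2N$. Here $H_j\asymp\sqrt L\,2^{jm}$ and $\sqrt L\le CN$. Hence $H\asymp N$, and $H_J\le CN2^{mL}\le N_2$ if $c'$ is small. By \eqref{eq:b},
\[
a_j/H_j\asymp(b/n)^{1/2}L^{-1/4},\qquad\sum_ja_jH_j^s\le C(b/n)^{1/2}N_2^{s+1}=C\sqrt b .
\]
A small constant $b$ therefore satisfies all the hypotheses of Proposition~\ref{prop:hid}. Summing over the $L$ levels gives $\Pi_n(N)\ge cn^{-1/2}L^{3/4}$.
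\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part (i) is Proposition~\ref{prop:up} with $h=1/N_0$.

For (ii), take $N=\max(C_1,B^{1/d})N_0$. If $\alpha\le1$, apply Theorem~\ref{th:trade}, recalling that $\log(N_2/N_0)\asymp\log n$ when $\alpha=1$. If $\alpha>1$, then $N_1\ge N_0$ and $r_n=\max(N_1^{-s-1},N_0^{-s-\beta})$. So \eqref{eq:low} and Proposition~\ref{prop:dense} give the claim.

For (iii), let $\delta$ be the risk of $(T_A)$, which we may assume finite. It is positive by the two-point bound. Consider the criterion
\[
\delta^{-1}\sup_{A\in\cA}\Big|T_A-\int_Aq\Big|+N_0^s\|q-\widehat f_{1/N_0}\|_2 .
\]
Let $\widetilde f$ be the first element $q$ of a fixed countable $L^2$-dense subset of $\cF$ at which the criterion is within $1$ of its infimum. At $q=f$ the criterion has second moment at most $C$, so the same holds at $\widetilde f$. The triangle inequality gives $\MISE(\widetilde f)\le CN_0^{-2s}$ and $\Ri(\widetilde f)\le C\delta$. By (ii), $\delta\ge cr_n$.
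\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $\alpha<1$, use Theorem~\ref{th:main}(i) and the classical minimax lower bound for the MISE \cite{BKMP}.

Let $\alpha\ge1$. Then $d\ge3$ and $\beta\le d-1$. The estimator $\widehat f_{1/N_2}$ gives the upper bound. For the lower bound, note that \eqref{eq:rich} for $\beta$ implies \eqref{eq:rich} for the larger exponent $d-1$, with a smaller $c_0$. So the lower bound proved for $\alpha=1$ applies to $\cA$.

Given $\widehat f$ with $\Ri(\widehat f)\le Bn^{-1/2}$, put $N=\max\big(C_1N_0,(n\,\MISE(\widehat f))^{1/d}\big)$. That bound forces $N\ge c_BN_2$. Since $N_0=o(N_2)$, we conclude that $\MISE(\widehat f)\ge c_B^dN_2^d/n$ for large $n$.
\end{proof}

\end{document}
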